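# A SHORT CONVERGENCE PROOF FOR ACCELERATED MINIMAX EXACT DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cai, Alghunaim, and Sayed established a convergence bound for Exact Diffusion with STORM momentum on decentralized nonconvex-PL minimax problems, deferring the proof to a two-part study. This note gives a short, self-contained proof. It rests on three elementary lemmas and needs neither auxiliary dual variables nor differentiability of the maximum envelope. The network is handled by completing one square in two ways. The resulting bound has explicit constants and holds for every horizon. It also yields a per-agent sample complexity of $\mathcal{O}\big(\frac{\kappa^3}{K\varepsilon^3}+\frac{\kappa^2}{(1-\lambda)\varepsilon^2}\big)$ for $K$ agents, condition number $\kappa$, and mixing rate $\lambda$. The transient time improves from $\mathcal{O}(K^2/(1-\lambda)^6)$ to $\mathcal{O}(K^2/(1-\lambda)^3)$.

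***Index Terms*—** Exact diffusion, nonconvex-PL minimax optimization, STORM momentum, energy method

## 1. INTRODUCTION

Suppose that $K\ge1$ agents, each observing its own stream of samples, wish to solve

$$\min_{x\in\mathbb{R}^{d_1}}\max_{y\in\mathbb{R}^{d_2}} J(x,y)=\frac1K\sum_{k=1}^K J_k(x,y),\qquad J_k(x,y)=\mathbb{E}\,Q_k(x,y;\xi_k). \tag{1}$$

No convexity is required in $x$, and a Polyak-Łojasiewicz (PL) condition replaces concavity in $y$.

Earlier momentum methods for (1) rely on gradient tracking [6, 7]. Motivated by the advantage of Exact Diffusion (ED) [4] over sparse networks [8], the work [1] combined ED with STORM [5] and obtained a rate whose leading term does not depend on the network. The only proof of that result known to us is the one in [2, 3], which covers a whole family of algorithms. As described in [2], it writes ED in a primal-dual form involving $(I-W)^{1/2}$, where $W$ is the combination matrix, and then analyzes a transformed recursion. According to [1], it also uses the smoothness of $\max_yJ(x,y)$, imported from [9]. (We were unable to consult [3], so our comparison relies on these descriptions.) This leads to the following question:

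**Q:** *Can the bound of [1] be obtained directly from the recursion that the agents run?*

This note shows that it can. Its contributions are: 1) a complete proof of [1, Theorem 1], in which three short lemmas are joined by one scalar inequality; 2) explicit step-size conditions and constants, valid for every horizon; and 3) a better dependence on the spectral gap. The last point holds because the STORM error depends on how far the agents *move*, and the energy used below bounds their relative motion more tightly than their disagreement, by a factor of order $1-\lambda$.

Several ingredients come from earlier work. The eigenmodes of ED were analyzed through characteristic roots in [10] and through a similarity transformation in [8]. Our energy expresses the same contraction as a real quadratic form. The two-step form of ED is also used for minimization in [11], and a one-step quadratic Lyapunov analysis of gradient tracking appears in [12]. The STORM error recursion is from [5], and its time-summed use over networks follows [13]. The type of potential in Lemma 3 is from [14, 15]. The PL error bound is from [16], and we reprove it by the standard variational argument in the style of [17]. None of these results is assumed in the proof.

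**Notation.** We write $z=\mathrm{col}\{x,y\}$, and $\nabla$ is the gradient in $z$. Superscripts $x$ and $y$ select the two blocks of a vector, and all norms are Euclidean. For local quantities $v_{k,i}$, set $v_{c,i}=\frac1K\sum_kv_{k,i}$. For any sequence, set $\Delta v_i=v_i-v_{i-1}$.

## 2. ALGORITHM REVIEW

### 2.1. Algorithm description

Let $W=[a_{k\ell}]$ and $D=\mathrm{diag}(\mu_xI_{d_1},-\mu_yI_{d_2})$, where $\mu_x,\mu_y>0$. Algorithm 1 of [1], with $\beta_x=\beta_y=\beta$, reads as follows.

All agents start at a common point $z_0$. Agent $k$ forms $m_{k,0}$ by averaging $b_0$ independent stochastic gradients at $z_0$. The updates are

$$m_{k,i}=(1-\beta)\big[m_{k,i-1}-\nabla Q_k(z_{k,i-1};\xi_{k,i})\big]+\nabla Q_k(z_{k,i};\xi_{k,i}),\qquad i\ge1, \tag{2}$$

$$z_{k,i+1}=\sum_{\ell}a_{k\ell}\big(2z_{\ell,i}-z_{\ell,i-1}-D\,\Delta m_{\ell,i}\big),\qquad i\ge0. \tag{3}$$

We set $z_{k,-1}=z_0$ and $m_{k,-1}=0$, so that (3) at $i=0$ is the initial adapt-then-combine step. (The weights $a_{k\ell}$ of that step are missing from line 6 of the listing in [1].)

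### 2.2. Network representation

Since $W$ is doubly stochastic (Assumption 4), averaging (3) shows that $\Delta z_{c,i+1}+Dm_{c,i}$ does not depend on $i$. It vanishes at $i=-1$, and therefore

$$z_{c,i+1}=z_{c,i}-Dm_{c,i}. \tag{4}$$

With $\mathcal{M}_0=\mathrm{col}\{m_{1,0},\dots,m_{K,0}\}$, the initial disagreement defined in [1, Eq. (16)] is

$$\zeta_0^2=\frac1K\,\mathbb{E}\big\|\big((W-\tfrac1K\mathbb{1}\mathbb{1}^\top)\otimes I\big)\mathcal{M}_0\big\|^2. \tag{5}$$

## 3. THEORETICAL RESULTS

### 3.1. Assumptions

The setting is that of [1].

**Assumption 1 (Cost function).** *The envelope $P(x)=\max_yJ(x,y)$ satisfies $P^\star=\inf_xP(x)>-\infty$. For some $\nu>0$ and all $x,y$,*

$$\|\nabla_yJ(x,y)\|^2\ge2\nu\,\big(P(x)-J(x,y)\big).$$

**Assumption 2 (Expected smoothness).** *For all $k,z,z'$ and $w\in\{x,y\}$,*

$$\mathbb{E}\|\nabla_wQ_k(z;\xi_k)-\nabla_wQ_k(z';\xi_k)\|^2\le L_f^2\|z-z'\|^2.$$

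**Assumption 3 (Gradient noise process).** *All samples are independent, those of agent $k$ are distributed as $\xi_k$, and $\nabla Q_k$ is unbiased for $\nabla J_k$. With $\mathcal{F}_i$ denoting the history before the samples of round $i$ are drawn,*

$$\mathbb{E}\big[\|\nabla_wQ_k(z_{k,i};\xi_{k,i})-\nabla_wJ_k(z_{k,i})\|^2\mid\mathcal{F}_i\big]\le\sigma^2,\qquad w\in\{x,y\}.$$

**Assumption 4 (Combination matrix).** *$W$ is doubly stochastic, primitive, symmetric, and positive semi-definite.*

Apart from a simple eigenvalue at $1$, the eigenvalues of $W$ thus lie in $[0,1)$. Let $\lambda$ be the largest of these, with $\lambda=0$ if $K=1$. We take $\kappa=L_f/\nu\ge1$ and abbreviate

$$\delta=1-\lambda,\qquad \eta=L_f\mu_y,\qquad p_0=P(x_0)-P^\star,\qquad q_0=P(x_0)-J(z_0).$$

By Jensen's inequality, each partial gradient of $J_k$ and $J$ is $L_f$-Lipschitz, so the full gradients are $\sqrt2L_f$-Lipschitz. The variance bound also holds for $\nabla_wQ_k(z_{k,i-1};\xi_{k,i})$, because $\xi_{k,i}$ and $\xi_{k,i-1}$ have the same law and both are independent of $z_{k,i-1}$. By induction on (2)–(3), all iterates have finite second moments.

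### 3.2. Main results

The performance measure is

$$G_T=\frac1T\sum_{i=0}^{T-1}\Big(\mathbb{E}\|\nabla_xJ(z_{c,i})\|^2+\mathbb{E}\|\nabla_yJ(z_{c,i})\|^2\Big).$$

**Theorem 1.** *Under Assumptions 1–4, let $\beta\in(0,1]$, $b_0\ge1$, and*

$$\mu_x\le\frac{\mu_y}{16\kappa^2},\qquad \eta\le\min\Big\{\frac{\delta}{26},\frac{\sqrt{K\beta}}{8}\Big\}. \tag{6}$$

*Then, for every $T\ge1$,*

$$G_T\le\frac{2p_0}{\mu_xT}+\frac{32\kappa^2q_0}{\mu_yT}+64\kappa^2\left[\frac{4\beta\sigma^2}{K}+\frac{\sigma^2}{b_0K\beta T}+\Big(1+\frac{8\delta}{K\beta}\Big)\frac{4\eta^2\zeta_0^2}{\delta^2T}+\frac{160\lambda^2\eta^2\beta^2\sigma^2}{\delta^3}\right]. \tag{7}$$

*In particular, if $\beta\le1/K$, then*

$$G_T\le\mathcal{O}\left(\frac1{T\mu_x}+\frac{\kappa^2}{\mu_yT}+\frac{\kappa^2\beta\sigma^2}{K}+\frac{\kappa^2\sigma^2}{b_0K\beta T}+\frac{\kappa^2\zeta_0^2\mu_y^2}{K\beta T(1-\lambda)^2}+\frac{\kappa^2\lambda^2\mu_y^2\beta\sigma^2}{K(1-\lambda)^3}\right), \tag{8}$$

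*where the hidden constant depends only on $L_f,p_0,q_0$. For $\beta>1/K$, (8) holds as well once $\mu_y$ is sufficiently small.*

Inequality (8) is exactly the conclusion of [1, Theorem 1]. The next result uses the tuning of [1, Corollary 1], capped so that it is admissible at every horizon.

**Corollary 1.** *Under Assumptions 1–4, put $\tau=\min\{\delta,(K^2/T)^{1/3}\}$ and*

$$\mu_y=\frac{\tau}{26L_f},\qquad\mu_x=\frac{\mu_y}{16\kappa^2},\qquad\beta=\frac{\tau^2}{K},\qquad b_0=\lceil1/\tau\rceil.$$

*Then, for every $T\ge1$,*

$$G_T\le\mathcal{O}\left(\frac{\kappa^2}{(KT)^{2/3}}+\frac{\kappa^2}{(1-\lambda)T}\right). \tag{9}$$

*The first term dominates when $T\ge K^2/(1-\lambda)^3$. For $\varepsilon\le1$, the accuracy $G_T\le\varepsilon^2$ is reached with*

$$\mathcal{O}\left(\frac{\kappa^3}{K\varepsilon^3}+\frac{\kappa^2}{(1-\lambda)\varepsilon^2}\right) \tag{10}$$

*samples per agent. The hidden constants depend only on $L_f,p_0,q_0,\sigma$, and $\frac1K\sum_k\|\nabla J_k(z_0)-\nabla J(z_0)\|^2$.*

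For comparison, the complexity in [1, Eq. (20)] has $(1-\lambda)^2$ in its second term and contains a third term.

## 4. CONVERGENCE ANALYSIS

Assume the hypotheses of Theorem 1 and fix $T$. The following sums measure the motion of the centroid, the motion of the agents, their disagreement, and the variation of their momenta:

$$S_c=\sum_{i=1}^T\mathbb{E}\|\Delta z_{c,i}\|^2,\qquad S=\frac1K\sum_{k}\sum_{i=1}^T\mathbb{E}\|\Delta z_{k,i}\|^2,$$

$$\Gamma=\frac1K\sum_k\sum_{i=0}^T\mathbb{E}\|z_{k,i}-z_{c,i}\|^2,\qquad U=\frac1K\sum_k\sum_{i=1}^T\mathbb{E}\|\Delta m_{k,i}\|^2.$$

### 4.1. Network error

**Lemma 1.** *Let $H=2\mu_y^2\zeta_0^2/\delta+4\lambda^2\mu_y^2U/\delta^2$. Then*

$$\Gamma\le H/\delta,\qquad S\le S_c+4H.$$

*Proof.* Choose an orthonormal basis of $\mathbb{1}^\perp$ consisting of eigenvectors of $W$. Fix one of them, $\psi$, with eigenvalue $\alpha\in[0,\lambda]$. Put $s_i=\sum_k\psi_kz_{k,i}$ and $u_i=D\sum_k\psi_k\Delta m_{k,i}$. By (3),

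$$s_{i+1}-\alpha s_i=\alpha(\Delta s_i-u_i),\qquad s_{-1}=s_0=0. \tag{11}$$

Define the energy $h_i=\|s_i\|^2-2\alpha\langle s_i,s_{i-1}\rangle+\alpha\|s_{i-1}\|^2$. Completing the square in two ways gives

$$h_i=\alpha\|\Delta s_i\|^2+(1-\alpha)\|s_i\|^2=\|s_i-\alpha s_{i-1}\|^2+\alpha(1-\alpha)\|s_{i-1}\|^2. \tag{12}$$

Insert (11) into the second form of $h_{i+1}$, and compare with the first form of $h_i$:

$$h_{i+1}=\alpha^2\|\Delta s_i-u_i\|^2+\alpha(1-\alpha)\|s_i\|^2\le\frac{1+\alpha}{2}\,h_i+\frac{2\alpha^2}{1-\alpha}\|u_i\|^2. \tag{13}$$

Here we used $2\alpha^2|\langle\Delta s_i,u_i\rangle|\le\frac{\alpha(1-\alpha)}2\|\Delta s_i\|^2+\frac{2\alpha^3}{1-\alpha}\|u_i\|^2$. The equality in (13) gives $h_1=\alpha^2\|u_0\|^2$. Summing the inequality over $1\le i<T$ then gives

$$\sum_{i=1}^Th_i\le\frac{2}{\delta}\,\alpha^2\|u_0\|^2+\frac{4\lambda^2}{\delta^2}\sum_{i=1}^T\|u_i\|^2. \tag{14}$$

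Since $s_0=0$, we have $\sum_{i=1}^T\|\Delta s_i\|^2\le4\sum_{i=1}^T\|s_i\|^2$. Hence the first form in (12) yields

$$\sum_{i=1}^T\|s_i\|^2\le\frac1\delta\sum_{i=1}^Th_i,\qquad \sum_{i=1}^T\|\Delta s_i\|^2\le\sum_{i=1}^T\big(\alpha\|\Delta s_i\|^2+4(1-\alpha)\|s_i\|^2\big)\le4\sum_{i=1}^Th_i. \tag{15}$$

Now sum over the basis, take expectations, and divide by $K$. By Parseval's identity, the two left-hand sides in (15) become $\Gamma$ and $S-S_c$. By (5) and $\|D\|=\mu_y$, the right-hand side of (14) becomes at most $H$. □

### 4.2. Momentum error

**Lemma 2.** *Let $e_{k,i}=m_{k,i}-\nabla J_k(z_{k,i})$ and $R=L_f^2S+T\beta^2\sigma^2$. Then*

$$\sum_{i=0}^{T-1}\mathbb{E}\|e_{c,i}\|^2\le\frac{2\sigma^2/b_0+4R}{K\beta},\qquad U\le20R.$$

*Proof.* For $i\ge1$, recursion (2) says that $\Delta m_{k,i}=r_{k,i}-\beta e_{k,i-1}$, where

$$r_{k,i}=\big[\nabla Q_k(z_{k,i};\xi_{k,i})-\nabla Q_k(z_{k,i-1};\xi_{k,i})\big]+\beta\big[\nabla Q_k(z_{k,i-1};\xi_{k,i})-\nabla J_k(z_{k,i-1})\big].$$

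Assumptions 2 and 3 give $\mathbb{E}\|r_{k,i}\|^2\le4L_f^2\,\mathbb{E}\|\Delta z_{k,i}\|^2+4\beta^2\sigma^2$, so

$$\frac1K\sum_k\sum_{i=1}^T\mathbb{E}\|r_{k,i}\|^2\le4R. \tag{16}$$

Set $n_{k,0}=e_{k,0}$ and $n_{k,i}=r_{k,i}-\mathbb{E}[r_{k,i}\mid\mathcal{F}_i]$ for $i\ge1$. Then $\mathbb{E}\|n_{k,0}\|^2\le2\sigma^2/b_0$ and $\mathbb{E}\|n_{k,i}\|^2\le\mathbb{E}\|r_{k,i}\|^2$. Since $\mathbb{E}[r_{k,i}\mid\mathcal{F}_i]=\nabla J_k(z_{k,i})-\nabla J_k(z_{k,i-1})$,

$$e_{k,i}=(1-\beta)e_{k,i-1}+n_{k,i}=\sum_{j=0}^i(1-\beta)^{i-j}n_{k,j}.$$

The $n_{k,j}$ are martingale differences in $j$ and are conditionally independent across $k$. They are therefore pairwise orthogonal in $L^2$. Together with (16) and $\sum_{t=0}^{T-1}(1-\beta)^{2t}\le\min\{T,1/\beta\}$, this gives

$$K\sum_{i=0}^{T-1}\mathbb{E}\|e_{c,i}\|^2=\frac1K\sum_k\sum_{i=0}^{T-1}\mathbb{E}\|e_{k,i}\|^2\le\frac{2\sigma^2}{b_0}\min\Big\{T,\frac1\beta\Big\}+\frac{4R}{\beta}. \tag{17}$$

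The first claim follows. For the second, combine $\|\Delta m_{k,i}\|^2\le2\|r_{k,i}\|^2+2\beta^2\|e_{k,i-1}\|^2$ with (16) and (17):

$$U\le8R+4T\beta^2\sigma^2+8\beta R\le20R.\qquad\square$$

### 4.3. Descent of the centroid

Let $\gamma=16\kappa^2$ and define the nonnegative potential

$$V(z)=\frac{P(x)-P^\star}{\mu_x}+\frac{\gamma\,\big(P(x)-J(z)\big)}{\mu_y}.$$

**Lemma 3.** *For any vectors $z$ and $m$, let $z'=z-Dm$ and $g=\nabla J(z)$. Then*

$$\|g\|^2\le2\big(V(z)-V(z')\big)+\gamma\Big(\|m-g\|^2-\frac{\|z'-z\|^2}{2\mu_y^2}\Big).$$

*Proof. Step 1: a nearby maximizer.* Let $y^\star$ be a maximizer of $J(x',\cdot)$ closest to $y$, and put $\phi=\sqrt{P(x')-J(x',\cdot)}$. The PL condition says that $\|\nabla\phi\|\ge\sqrt{\nu/2}$ wherever $\phi>0$.

For $0<c<\sqrt{\nu/2}$, the continuous coercive function $\phi(\cdot)+c\|\cdot-y\|$ has a minimizer $\tilde y$. We must have $\phi(\tilde y)=0$, since otherwise a small step along $-\nabla\phi(\tilde y)$ would decrease that function. Thus

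$$c\|y^\star-y\|\le c\|\tilde y-y\|\le\phi(y)\le\|\nabla_yJ(x',y)\|/\sqrt{2\nu}.$$

Letting $c\uparrow\sqrt{\nu/2}$ gives $\nu\|y^\star-y\|\le\|\nabla_yJ(x',y)\|\le\|g^y\|+L_f\|x'-x\|$. Consequently,

$$\begin{aligned}P(x')-P(x)&\le J(x',y^\star)-J(x,y^\star)\\&\le\langle g^x,x'-x\rangle+L_f\|y^\star-y\|\|x'-x\|+\tfrac12L_f\|x'-x\|^2\\&\le\langle g^x,x'-x\rangle+\kappa\|g^y\|\|x'-x\|+\tfrac32\kappa L_f\|x'-x\|^2.\end{aligned} \tag{18}$$

*Step 2: the change in $V$.* Put $\theta=\gamma\mu_x/\mu_y\le1$, so that $\mu_xV=(1+\theta)P-\theta J-P^\star$, and put $\omega=\|z'-z\|^2/\mu_y^2$. Smoothness gives $J(z')\ge J(z)+\langle g,z'-z\rangle-L_f\|z'-z\|^2$. Combine this with (18), using $x'-x=-\mu_xm^x$ and $y'-y=\mu_ym^y$:

$$V(z')-V(z)\le-\langle g^x,m^x\rangle-\gamma\langle g^y,m^y\rangle+2\kappa\|g^y\|\|m^x\|+3\kappa L_f\mu_x\|m^x\|^2+\gamma\eta\,\omega.$$

By (6), $\eta\le\frac14$ and $3\kappa L_f\mu_x\le\frac18$. Also, $2\kappa\|g^y\|\|m^x\|\le\frac\gamma4\|g^y\|^2+\frac14\|m^x\|^2$. Applying $-2\langle a,b\rangle=\|a-b\|^2-\|a\|^2-\|b\|^2$ to both inner products yields

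$$V(z')-V(z)\le-\frac12\|g^x\|^2-\frac\gamma4\|g^y\|^2+\frac\gamma2\|m-g\|^2-\Big(\frac18\|m^x\|^2+\frac\gamma2\|m^y\|^2\Big)+\frac\gamma4\,\omega.$$

Since $\omega\le\gamma^{-2}\|m^x\|^2+\|m^y\|^2$ and $\gamma\ge16$, the term in parentheses is at least $\gamma\omega/2$. Multiplying by $2$ and using $\gamma/2\ge1$ proves the claim. □

### 4.4. Proof of Theorem 1

Apply Lemma 3 along (4), sum over $0\le i<T$, and use $V\ge0$:

$$TG_T\le2V(z_0)+16\kappa^2\Big(E-\frac{S_c}{2\mu_y^2}\Big),\qquad E=\sum_{i=0}^{T-1}\mathbb{E}\|m_{c,i}-\nabla J(z_{c,i})\|^2. \tag{19}$$

We bound $E$ in terms of $R$, and then $R$ in terms of $S_c$. Since $U\le20R$,

$$L_f^2H\le\frac{2\eta^2\zeta_0^2}{\delta}+\frac{80\lambda^2\eta^2}{\delta^2}R. \tag{20}$$

We have $m_{c,i}-\nabla J(z_{c,i})=e_{c,i}+\frac1K\sum_k[\nabla J_k(z_{k,i})-\nabla J_k(z_{c,i})]$. Lemmas 1 and 2, together with (20), therefore give

$$E\le2\sum_{i=0}^{T-1}\mathbb{E}\|e_{c,i}\|^2+4L_f^2\Gamma\le\frac{4\sigma^2}{b_0K\beta}+\frac{8\eta^2\zeta_0^2}{\delta^2}+\rho R,\qquad\rho=\frac8{K\beta}+\frac{320\lambda^2\eta^2}{\delta^3}. \tag{21}$$

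Next, Lemma 1 gives $R\le L_f^2S_c+T\beta^2\sigma^2+4L_f^2H$. After inserting (20), the coefficient of $R$ on the right is at most $320/26^2<\frac12$. As $R$ is finite,

$$R\le2L_f^2S_c+2T\beta^2\sigma^2+\frac{16\eta^2\zeta_0^2}{\delta}. \tag{22}$$

Condition (6) implies $\rho\le\frac8{K\beta}+\frac1{2\delta}$ and $\rho\eta^2\le\frac14$, so $2\rho L_f^2S_c\le S_c/(2\mu_y^2)$. Substituting (22) into (21) now gives

$$\begin{aligned}E-\frac{S_c}{2\mu_y^2}&\le\frac{4\sigma^2}{b_0K\beta}+\frac{8\eta^2\zeta_0^2}{\delta^2}+\frac{16\rho\eta^2\zeta_0^2}{\delta}+2\rho T\beta^2\sigma^2\\&\le\frac{4\sigma^2}{b_0K\beta}+\Big(1+\frac{8\delta}{K\beta}\Big)\frac{16\eta^2\zeta_0^2}{\delta^2}+\frac{16T\beta\sigma^2}{K}+\frac{640\,T\lambda^2\eta^2\beta^2\sigma^2}{\delta^3}.\end{aligned}$$

Inserting this into (19) and dividing by $T$ proves (7).

If $K\beta\le1$, then $1+\frac{8\delta}{K\beta}\le\frac9{K\beta}$ and $\beta^2\le\beta/K$, so (7) implies (8).

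If $K\beta>1$, take $\mu_y$ small enough that also $\mu_y\eta^2\zeta_0^2\le\delta^2$ and $K\beta\eta^2\le\delta^3$. The two contributions to (7) not already covered by (8) then satisfy

$$\frac{\eta^2\zeta_0^2}{\delta^2T}\le\frac1{\mu_yT},\qquad\frac{\lambda^2\eta^2\beta^2\sigma^2}{\delta^3}\le\frac{\beta\sigma^2}{K},$$

and (8) follows again. □

### 4.5. Proof of Corollary 1

Condition (6) holds because $\sqrt{K\beta}=\tau\le\delta$ and $\eta=\tau/26$. The first two terms of (7) are $\mathcal{O}(\kappa^2/(\tau T))$. For the others, $\tau\le\delta\le1$ and $\tau^3\le K^2/T$ give

$$\frac\beta K\le\frac1{\tau T},\qquad\frac1{b_0K\beta T}\le\frac1{\tau T},\qquad\Big(1+\frac{8\delta}{K\beta}\Big)\frac{\eta^2}{\delta^2T}\le\frac9{\tau T},\qquad\frac{\eta^2\beta^2}{\delta^3}\le\frac{\tau^3}{K^2}\le\frac1{\tau T}.$$

The matrix $W-\frac1K\mathbb{1}\mathbb{1}^\top$ annihilates $\mathbb{1}$ and has norm at most $1$, so

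$$\zeta_0^2\le2\sigma^2+\frac1K\sum_k\|\nabla J_k(z_0)-\nabla J(z_0)\|^2.$$

Hence $G_T=\mathcal{O}(\kappa^2/(\tau T))$, which is (9). Comparing its two terms gives the transient time. Each agent draws at most $T+b_0=\mathcal{O}(T+1/\delta)$ samples, so solving (9) for $T$ gives (10). □

## 5. CONCLUSIONS

The convergence theorem of [1] follows from an energy identity for the ED recursion, the orthogonality of the STORM noise, and a one-sided descent inequality. Because the energy controls motion as well as disagreement, the same argument lowers the transient time of the unchanged algorithm to $\mathcal{O}(K^2/(1-\lambda)^3)$. We do not claim that this dependence is optimal, and we have not treated the other algorithms covered by [2, 3].
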